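# Shortest Path under Uncertainty: A Nearly Logarithmic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Bayesian Canadian Traveler Problem (BCTP), the blocked roads of a network form one of $n$ listed configurations, drawn from a known prior, and a traveler must reach a destination at least expected cost. Lim, Hsu and Lee gave an approximation ratio of $O(\log^{2+\epsilon}|\mathcal V|\log^2P)$, where $\mathcal V$ is the set of sites and $P\ge n$ is a common denominator of the prior. Recent orienteering algorithms reduce this to a product of two logarithms. We give a deterministic polynomial-time algorithm, *Informed Shortest Path under Determinization* (ISPD), with ratio $O(\log n\,(\log\log n)^2)$ for every network and every prior. In quasi-polynomial time it attains $O(\log n)$. The exponent of $\log n$ is optimal: a polynomial-time ratio of $O(\log^{1-\epsilon}n)$ would give NP quasi-polynomial Las Vegas algorithms.

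## 1 INTRODUCTION

The Canadian Traveler Problem [12] asks for a short route through a network in which a blocked road is discovered only from one of its ends. Its Bayesian version, BCTP [10], supplies a list of $n$ possible road configurations with their probabilities. Roads may be correlated arbitrarily, so a detour can be worthwhile purely for what it reveals.

Lim, Hsu and Lee [10] proposed the HSPD algorithm for this problem. Each round of HSPD either heads for the destination or tours the network until half of the posterior mass is eliminated. Its ratio, $O(\log^{2+\epsilon}|\mathcal V|\log^2P)$, is the number of rounds times the loss in computing a tour. With the best current tour algorithms, each factor is still logarithmic. For the related task of identifying the true configuration, two logarithms are essentially unavoidable [6].

We show that reaching the destination needs only one. The algorithm of this paper, ISPD, runs in polynomial time and has ratio
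$$O\big(\log n\cdot(\log\log\min\{n,|\mathcal V|\})^2\big).$$
We also show that the exponent of $\log n$ cannot be lowered, under a standard complexity assumption.

ISPD rests on two ideas. The first is to measure exploration in bits. A tour is hard to approximate when its value is spread over many sites, each with a small chance of a surprise. Such surprises are also the most informative ones. Suppose the best tour has $k$ equally valuable sites. An algorithm may find only a $1/\log k$ fraction of that value, but each surprise then yields about $\log k$ bits. The two effects cancel, and the posterior never holds more than $\log n$ bits.

The second idea makes this cancellation algorithmic. A surprise may block the rest of a walk, so the information in a walk depends on the order of its sites. It is not a set function that can be handed to an orienteering algorithm. We give a recursive search whose loss on a surprise of probability $x$ is nearly proportional to $x\log(1/x)$, at all scales of $x$ at once.

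## 2 RELATED WORK

Polychronopoulos and Tsitsiklis [14] studied shortest paths with $n$ scenarios for the edge lengths and obtained a ratio of order $\min\{|\mathcal V|,n\}$. The guarantee of HSPD [10, Theorem 2] is the best we know to have been stated for BCTP itself.

In the isolation problem and the adaptive traveling salesman problem, a traveler explores a known metric to learn which of $n$ scenarios holds. Gupta, Nagarajan and Ravi [6] gave ratio $O(\log^2|\mathcal V|\log n)$ for both and proved hardness with logarithmic exponent $2-\epsilon$. Navidi, Kambadur and Nagarajan [11] extended the approach to submodular goals. That hardness does not carry over to BCTP. A traveler who is nearly sure of the configuration can simply try its shortest path, without ruling out the alternatives.

These algorithms depend on submodular orienteering. Chekuri and Pál [4] approximated it within a logarithmic factor in quasi-polynomial time. Following work of Rohwedder [15] and of Hajiaghayi and Yun [7], Belgi and Nutov [1] achieved that factor in polynomial time and deduced ratio $O(\log^2n)$ for isolation. Using their Theorem 1 inside HSPD gives $O(\log\min\{n,|\mathcal V|\}\log P)$ for BCTP. Even if $P$ is replaced by $n$, two logarithms remain. Our result replaces the first of them by the square of its logarithm.

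Several ingredients come from earlier work. Determinizing by majority, and following an optimal policy along its majority branch, are from [6, 10]. The doubling of budgets follows minimum-latency analyses [2, 11]. Exchanging walks with a common endpoint, and charging for the replaced suffix, is from [1, 7]. Recursive calls that stop at a size limit appear in other settings in [5, 13]. Comparing cost with information gained is familiar from bandit problems [16]. Related improvements over the halving analysis are known for uniform decision trees and correlated Pandora's box [3, 9], where there is no routing. What is new here is the cancellation of the routing loss against information, and the search that achieves it. The proof of the upper bound is self-contained.

## 3 BAYESIAN CANADIAN TRAVELER PROBLEM

An instance consists of a graph $\mathcal G=(\mathcal V,\mathcal E,\mathcal W)$ with positive rational lengths, distinct sites $s$ and $t$, a set $\mathcal H\subseteq\{0,1\}^{\mathcal E}$ of $n\ge2$ hypotheses, and a positive rational prior $p$. Road $e$ is open under $h$ if $h_e=1$. Every hypothesis has an open path from $s$ to $t$.

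As in [10], the traveler can retrace a walk at the same cost, so we take $\mathcal G$ to be undirected. The algorithm does not need the triangle inequality.

The true hypothesis is drawn from $p$. The traveler starts at $s$ and, at each site visited, sees the states of all incident roads. A policy $\pi$ chooses an open road as a function of the observations so far, until it reaches $t$. Write $C(\pi,h)$ for the distance it travels under $h$, and
$$C(\pi)=\sum_{h\in\mathcal H}p(h)\,C(\pi,h).$$
Let $\pi^*$ minimize $C(\pi)$. Logarithms are binary, and are taken to be at least one inside asymptotic bounds.

### 3.1 Computational Complexity

The decision version of BCTP is NP-complete [10]. We obtain a lower bound on approximation from the Group Steiner Tree problem. Its input is a weighted tree with a root and $g$ sets of vertices, called groups. The goal is a shortest subtree that contains the root and meets every group. Halperin and Krauthgamer [8] proved that, for any fixed $\epsilon>0$, it has no polynomial-time $O(\log^{2-\epsilon}g)$-approximation unless NP has quasi-polynomial Las Vegas algorithms.

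**Theorem 1.** *Fix $0<\epsilon<1$. Unless NP has quasi-polynomial Las Vegas algorithms, BCTP has no polynomial-time $O(\log^{1-\epsilon}n)$-approximation, even for uniform priors.*

*Proof.* Take a tree with root $s$, groups $X_1,\dots,X_g$ and optimum $\mathrm{OPT}>0$. Contract its edges of length zero. By trying powers of two, we may assume that we know $D\in[\mathrm{OPT},2\,\mathrm{OPT})$.

Create equally likely hypotheses $h_1,\dots,h_g$, with all tree edges always open. At each vertex of $X_i$, attach a pendant edge that is open only under $h_i$. For each $i$, add a path $s,y_i,t$ with two edges of length $D$. Its first edge is always open, and its second is open only under $h_i$. A closed walk around the optimal subtree identifies the hypothesis, so $C(\pi^*)\le4D$.

Any policy follows one fixed walk until it first sees an uncertain edge open. Under $h_i$ this happens on its first visit to $X_i\cup\{y_i\}$, which precedes arrival at $t$. Suppose the policy is an $\alpha$-approximation. By Markov's inequality, a prefix of this walk of length at most $8\alpha D$ meets $X_i\cup\{y_i\}$ for at least half of the indices $i$.

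Replace each edge $sy_i$ used by the prefix with a shortest path from $s$ to $X_i$, which has length at most $D$. We obtain a rooted subtree of length at most $8\alpha D$ that meets half of the groups. Repeating on the remaining groups gives an $O(\alpha\log g)$-approximation for Group Steiner Tree. The theorem follows from [8]. □

## 4 INFORMED SHORTEST PATH UNDER DETERMINIZATION

ISPD maintains a budget $B$ and the set $K$ of hypotheses consistent with its observations. Let $q=p(\cdot\mid K)$ be the posterior. The determinized graph $\hat{\mathcal G}$ contains the edges that are open with posterior probability at least $1/2$.

A *surprise* is an observation that disagrees with $\hat{\mathcal G}$. Let $D_v\subseteq K$ be the set of hypotheses that cause a surprise at site $v$. Since the traveler has already observed $s$, we have $D_s=\emptyset$.

If $\hat{\mathcal G}$ has a path to $t$ within the budget, ISPD tries it. Otherwise it looks for an informative walk of length at most $4B$. If it finds none, it doubles the budget without moving. We call each execution of a walk a *round*.

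**Algorithm 1** ISPD

```
K ← hypotheses consistent with the observation at s
B ← least edge length
loop
    compute q, Ĝ and the sets D_v from K
    if the s–t distance in Ĝ is at most B then
        τ ← a shortest s–t path in Ĝ
    else
        τ ← EXPLORE(Ĝ, q, B)
    if τ = FAIL then
        B ← 2B
    else
        follow τ until t, a surprise, or the end of τ
        if at t then stop
        retrace the steps to s and update K
```

The traveler continues along $\tau$ only from sites that agree with $\hat{\mathcal G}$, so every road it takes is open.

To describe EXPLORE, consider a walk $\tau=v_0,v_1,\dots,v_m$ in $\hat{\mathcal G}$ with $v_0=s$. Define
$$A_i=D_{v_i}\setminus\bigcup_{i'<i}D_{v_{i'}},\qquad D(\tau)=\bigcup_iA_i,\qquad \mathrm{Inf}(\tau)=\sum_i\varphi(q(A_i)).$$
Here $\varphi(x)=x\log(4/x)$ and $\varphi(0)=0$. The function $\varphi$ is increasing on $[0,1]$. The set $A_i$ contains the hypotheses whose first surprise occurs at step $i$. EXPLORE seeks a walk with large $\mathrm{Inf}(\tau)$.

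**Parameters.** Put $\nu=\min\{n,8|\mathcal V|^2\}$. The search has an integer parameter $r$ with $1\le r\le\lceil\log\log2\nu\rceil$. Set
$$\kappa=2r,\qquad L=\lceil\log_\kappa\nu\rceil,\qquad N=16r\kappa^L.$$
Give hypothesis $h$ the weight $u(h)=\lfloor Nq(h)\rfloor$ if $\nu=n$, and $u(h)=Nq(h)$ otherwise.

**Labels.** We attach three integers to a walk $\tau$.

- Its *rounded length* is the sum of $\lceil|\mathcal V|\,\mathcal W(e)/B\rceil$ over its steps. The walk is *admissible* if this is at most $4|\mathcal V|$. An admissible walk has at most $4|\mathcal V|$ steps and length at most $4B$.
- Its *credit* is $a(\tau)=\sum_ik_i$, where $k_i=\lfloor u(A_i)\rfloor$. For $0\le j\le L$, a *level-$j$ cell* is an interval $[y\kappa^j,(y+1)\kappa^j)$ with $y$ an integer. A walk *lies in* the cell containing its credit.
- Its *score* is $z(\tau)=\sum_{j=0}^Lc_j(\tau)\kappa^j$, where $c_j(\tau)$ counts the steps that move the credit to a different level-$j$ cell.

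The *label* of a walk consists of its endpoint and these three integers. Credits are at most $N$ and scores are at most $(L+1)N$. Hence admissible walks have polynomially many possible labels. Let $Z$ be the least power of two exceeding that number.

**The search.** A call SEARCH$(j,S,F,b)$ receives a set $F$ of forbidden labels, a capacity $b=2^\beta$, and a nonempty set $S$ of at most $b$ starting walks. These walks have distinct labels outside $F$ and lie in one level-$j$ cell $I$.

The call keeps a table $T$ with one walk per label, and a list $X$ of walks that have left $I$. **As soon as $|T|=b$, even at initialization, the call stops and returns FULL$(T)$.** Its children receive capacities from the sequence
$$b_i=2^{\beta-\lfloor\beta/2^i\rfloor}\quad(0\le i<r),\qquad b_r=b.$$
Note that $1=b_0\le b_1\le\dots\le b_r$.

**Algorithm 2** The search behind EXPLORE

```
procedure SEARCH(j, S, F, b)
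    T ← S;  X ← ∅
    if j = 0 then
        while T contains an unexpanded walk do
            expand it: OFFER each admissible one-edge extension
    else
        for each level-(j−1) cell I' ⊆ I, in increasing order, do
            C_0 ← { {τ} : τ ∈ T lies in I' }
            for i = 0, ..., r−1 do
                C_{i+1} ← ∅;  F' ← F
                for each cluster in C_i do
                    S' ← its walks whose labels are not in F'
                    if S' ≠ ∅ then
                        call SEARCH(j−1, S', F', b_{i+1})
                        OFFER every walk that it returns
                        if it returned FULL(T') then
                            add T' to C_{i+1}, and its labels to F'
    return DONE(X)

procedure OFFER(τ)          // uses the current call's I, F, T, X
    if the label of τ is in F then discard τ
    else if τ lies outside I then add τ to X
    else if no walk in T has the label of τ then add τ to T
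```

A child that fills its table thus creates a *cluster*, which is searched again with a larger capacity. The members of $C_i$ are the clusters of *rank* $i$.

EXPLORE runs SEARCH$(L,\{(s)\},\emptyset,Z)$. Among all walks generated, it selects one of largest score. It returns this walk if the score is at least $N/(16r^2)$, and FAIL otherwise.

## 5 ANALYSIS

We first show that a good policy yields a walk with a large probability of surprise. Lemmas 2 to 5 show that EXPLORE then finds an informative walk efficiently. Lemmas 6 and 7 bound the number of rounds at each budget and the probability of reaching that budget.

**Lemma 1.** *Suppose that the $s$–$t$ distance in $\hat{\mathcal G}$ exceeds $B$, and that some policy $\pi$ satisfies $q\{h:C(\pi,h)\le B\}\ge1/2$. Then there is an admissible walk $\sigma$ with at most $2|\mathcal V|$ steps and $q(D(\sigma))\ge1/2$.*

*Proof.* Run $\pi$ on the observations predicted by $\hat{\mathcal G}$. Stop when these observations fit no hypothesis in $\mathcal H$, or when the next edge would bring the length above $B$. The resulting walk lies in $\hat{\mathcal G}$, and so does not reach $t$.

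Suppose $h\in K$ causes no surprise on this walk. Under $h$, the policy follows the whole walk and sees the same observations. We must then have stopped because of the length, so $C(\pi,h)>B$. Thus the walk has surprise probability at least $1/2$.

Its edges contain a tree of length at most $B$ spanning its sites. Let $\sigma$ be a depth-first traversal of this tree. It has at most $2|\mathcal V|$ steps and length at most $2B$, so its rounded length is at most $4|\mathcal V|$. □

The capacities are chosen so that a call has few children of large capacity.

**Lemma 2.** *On an instance of encoding length $M$, EXPLORE takes time $M^{O(1+2^{-r}\log\nu)}$.*

*Proof.* Fix a call of capacity $b$ and a subcell. Its rank-$i$ clusters have exactly $b_i$ labels each. These label sets are disjoint, because the labels of each new cluster are added to $F'$. They have also all been offered to the call's table. Hence there are at most $b/b_i$ clusters of rank $i$.

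For $i\le r-2$, the inequality $\lfloor\beta/2^i\rfloor\le2\lfloor\beta/2^{i+1}\rfloor+1$ gives
$$(b/b_i)\,b_{i+1}^2\le2b^2.$$
For $i=r-1$, the left side is at most $Z^{2/2^r}b^2$.

Put $Q=\kappa^3Z^{2/2^r}$. We claim that a level-$j$ call makes at most $Q^jb^2$ calls in total, counting itself. This is clear for $j=0$. By induction, the number for $j>0$ is at most
$$1+\kappa\sum_{i=0}^{r-1}\frac b{b_i}\,Q^{j-1}b_{i+1}^2\le1+\kappa^2Z^{2/2^r}Q^{j-1}b^2\le Q^jb^2.$$
EXPLORE therefore makes at most $(\kappa^L)^3Z^{2+2L/2^r}$ calls, where $\kappa^L\le\kappa\nu$ and $L\le\log2\nu$.

Each table has at most $Z$ walks. Each level-0 call generates at most $Z|\mathcal E|$ walks, and each generated walk passes through at most $L+1$ lists $X$. The total work is thus a polynomial times the number of calls. □

Next, a large score certifies a large amount of information.

**Lemma 3.** *Every walk $\tau$ satisfies $z(\tau)\le2N\,\mathrm{Inf}(\tau)$. In particular, a walk returned by EXPLORE has $\mathrm{Inf}(\tau)\ge1/(32r^2)$.*

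*Proof.* Consider a level-$j$ cell that the walk occupies and later leaves. The steps ending in this cell, together with the step leaving it, have total credit at least $\kappa^j$. This remains true if each step's credit is truncated at $\kappa^j$. A step is counted for at most two cells, so
$$c_j(\tau)\kappa^j\le2\sum_i\min\{k_i,\kappa^j\}.$$

Let $1\le k\le N$. The powers $\kappa^j\le k$ sum to less than $2k$. Since $\kappa^L\le N/2$, at most $\log(N/k)$ indices $j\le L$ have $\kappa^j>k$. Hence
$$\sum_{j=0}^L\min\{k,\kappa^j\}\le k\log(4N/k)=N\varphi(k/N).$$
Sum over the steps, using $k_i/N\le q(A_i)$ and the monotonicity of $\varphi$. □

To show that a large score is found, we follow the walk of Lemma 1 through the search.

Every call has an *anchor*: a walk lying in its cell that is a prefix of every walk handled by the call or its descendants. For the top call, the anchor is $(s)$. For a call on a rank-0 cluster, it is the walk in that cluster. For a call on a cluster $T'$ of higher rank, it is the anchor of the call that returned $T'$.

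A *trace* of a walk $\sigma$ starts with the walk $(s)$ and applies two operations. A *step* appends the next edge of $\sigma$. A *level-$j$ switch* replaces the current walk by one with the same label, where both lie in the cell of some level-$j$ call and extend its anchor.

**Lemma 4.** *Every admissible walk $\sigma$ has a trace that uses only walks generated by the search, and that continues until $\sigma$ is exhausted or the credit leaves the top cell. Between consecutive steps, the levels of its switches decrease.*

*Let $c_j$ count the steps of this trace that change the level-$j$ cell. There are integers $x_0,\dots,x_L$, with $x_L=1$, such that for each $j<L$ the trace has at most $x_j$ switches of level $j+1$, and*
$$x_j\le r(x_{j+1}+c_j).\tag{1}$$

*Proof.* Say that a call is *complete* if it returns DONE. The top call is complete because $Z$ exceeds the number of labels.

We show by induction on $j$ how to continue a trace from any starting walk of a complete level-$j$ call. The trace stays in the call until $\sigma$ is exhausted, or until a step produces a walk that has a label in $F$ or is placed in $X$. Switches preserve the endpoint and the rounded length, so every step is admissible.

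For $j=0$, every walk in the table is expanded, so the next step is generated and offered. If its result lies in the cell and is not forbidden, switch to the table's walk with that label and continue.

Let $j>0$. No cluster of rank $r$ is created, since offering its $b$ labels would fill the table. We maintain that the current label occurs in a cluster belonging to its subcell $I'$. For a starting walk, it occurs at rank 0.

Let $i$ be the largest rank at which the current label occurs, and switch to the walk with this label in that cluster. The label is in neither $F$ nor a cluster of rank $i+1$, so this walk was passed to a child as a starting walk. That child is complete. Otherwise its table, which contains its starting walks, would have become a cluster of rank $i+1$.

Continue the trace in this child. When a step leaves the child, there are three cases.

1. The new label is in $F$. The trace leaves the present call too.
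2. The new label is in $F'\setminus F$. It then occurs in a cluster of rank $i+1$ for the same subcell, and we continue at a higher rank.
3. The new walk lies beyond $I'$ and is returned by the child. It is offered to the present call. If it lies outside $I$, it is placed in $X$. Otherwise its label is in the table before its subcell is processed, and so occurs there at rank 0.

This defines the trace. After each step, it leaves some calls and then descends, so the levels of its switches decrease.

Let $x_j$ be the number of times the trace enters a level-$j$ call. Each switch of level $j+1$ precedes one such entry. During one stay in a level-$(j+1)$ call, the trace enters at most $r$ children per subcell, because ranks increase. Each stay in a subcell begins either on entering the parent call or with a step that changes the level-$j$ cell. This gives (1). □

Switches may use up hypotheses that the rest of $\sigma$ would have exposed. The next lemma shows that they can use up a large mass only if the score is already large.

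**Lemma 5.** *If an admissible walk $\sigma$ with at most $2|\mathcal V|$ steps has $q(D(\sigma))\ge1/2$, then EXPLORE does not fail.*

*Proof.* Take the trace from Lemma 4. Let $\tau_i$ be its walk immediately after step $i$, for $1\le i\le m$, and let $\tau_0=(s)$. Switches preserve credit and score, so
$$z:=z(\tau_m)=\sum_{j=0}^Lc_j\kappa^j.$$
It suffices to prove $z\ge\kappa^L/r=N/(16r^2)$. If the trace leaves the top cell, then $c_L\ge1$ and we are done. Assume therefore that it follows all of $\sigma$, with $a(\tau_m)<\kappa^L$.

Give a level-$j$ switch the price $\kappa^j-1$, which is zero for $j=0$. Put $Y=\sum_{j<L}x_j\kappa^j$. Multiplying (1) by $\kappa^j$, using $\kappa=2r$, and summing gives
$$Y\le\tfrac12(Y+\kappa^L)+rz.$$
Thus $Y\le\kappa^L+2rz$, and the total price of all switches is at most
$$\kappa Y\le2r\kappa^L+4r^2z.\tag{2}$$

Let $\Delta_i$ be the credit earned by $\tau_i$ after its longest common prefix with $\tau_{i-1}$. Suppose there are switches between these two walks, and the first has level $j$. Then both walks extend the anchor of that call, and $\tau_{i-1}$ lies in the same level-$j$ cell as the anchor. Hence
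$$\Delta_i\le a(\tau_i)-a(\tau_{i-1})+(\kappa^j-1).$$
If there is no switch, the same holds without the last term. Summing and using (2),
$$\sum_i\Delta_i\le\kappa^L+2r\kappa^L+4r^2z.\tag{3}$$

Now $\tau_i$ ends at the $i$-th site of $\sigma$, so $D(\sigma)\subseteq\bigcup_iD(\tau_i)$. Every hypothesis in $D(\tau_i)\setminus D(\tau_{i-1})$ has its first surprise along $\tau_i$ at one of the steps counted in $\Delta_i$.

If $\nu=n$, the weights are integers and credits involve no further rounding. Then $\sum_i\Delta_i\ge u(D(\sigma))\ge N/2-n$. Otherwise $u(D(\sigma))\ge N/2$, and each of the at most $2|\mathcal V|$ terms $\Delta_i$ loses at most $4|\mathcal V|$ to rounding. In both cases,
$$\sum_i\Delta_i\ge N/2-\nu\ge8r\kappa^L-\kappa^L.$$
Together with (3), this gives $4r^2z\ge(6r-2)\kappa^L\ge4r\kappa^L$. □

We return to the traveler. Entropy limits the number of rounds at any one budget, however small the prior probabilities are.

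**Lemma 6.** *ISPD executes at most $n$ rounds. Conditional on reaching any budget $B$, the expected number of rounds executed at that budget is at most $R=96r^2(1+\log n)$.*

*Proof.* A surprise at an edge leaves only the hypotheses that disagree with $\hat{\mathcal G}$ on that edge. Their posterior mass is at most $1/2$. An exploration walk completed without surprise removes $D(\tau)$, which is nonempty by Lemma 3. Thus each round reaches $t$ or shrinks $K$, proving the first claim.

Let $\mathrm H$ denote Shannon entropy. Define $\Phi=1+\mathrm H(q)$ before arrival at $t$, and $\Phi=0$ afterwards. The sequence $O$ of observations in a round is a function of the true hypothesis. By the chain rule, the posterior entropy falls by $\mathrm H(O)$ in expectation. The expected decrease in $\Phi$ is therefore at least
$$\mathrm H(O)+\Pr[\text{the round reaches }t].$$

Suppose $\tau$ visits $t$. Each hypothesis either reaches $t$ or causes an earlier surprise, and in the latter case its observation sequence has probability at most $1/2$. The expected decrease is then at least one.

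Otherwise $\tau$ is an exploration walk, and each hypothesis in $A_i$ stops the traveler at step $i$. Its observation sequence has probability at most $\min\{q(A_i),1/2\}$. For $0<x\le1$,
$$\log\frac1{\min\{x,1/2\}}\ge\frac13\log\frac4x.$$
Hence $\mathrm H(O)\ge\mathrm{Inf}(\tau)/3\ge1/(96r^2)$ by Lemma 3.

So every round decreases $\Phi$ by at least $1/(96r^2)$ in conditional expectation. Since $0\le\Phi\le1+\log n$, summing over the rounds at budget $B$ proves the second claim. □

**Lemma 7.** *For every policy $\pi$ and every budget $B$,*
$$\Pr[\text{ISPD doubles the budget }B]\le2\Pr[C(\pi,h)>B].$$

*Proof.* Suppose ISPD doubles $B$ when the consistent set is $K$. By Lemmas 1 and 5, more than half of the prior mass of $K$ has $C(\pi,h)>B$.

ISPD is deterministic, and $K$ is exactly the set of hypotheses producing the history so far. Each run doubles $B$ at most once. The sets $K$ at which this happens therefore partition the event on the left. Sum over these sets. □

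Adding up the costs over the budgets gives the main result.

**Theorem 2.** *On a BCTP instance of encoding length $M$, ISPD with parameter $r$ deterministically computes a policy $\pi$ such that*
$$C(\pi)\le6912\,r^2(1+\log n)\,C(\pi^*),$$
*in time $M^{O(1+2^{-r}\log\nu)}$. In particular:*

1. *With $r=\lceil\log\log2\nu\rceil$, the time is polynomial and the ratio is $O\big(\log n\,(\log\log\min\{n,|\mathcal V|\})^2\big)$.*
2. *With $r=1$, the time is quasi-polynomial and the ratio is $O(\log n)$.*

*Proof.* Let $B_i=2^iB_0$, where $B_0$ is the least edge length. Since $s\ne t$, we have $B_0\le C(\pi^*)$. A round at budget $B_i$ costs at most $8B_i$, including the return to $s$. Lemmas 6 and 7 give
$$C(\pi)\le8R\Big(B_0+2\sum_{i\ge1}B_i\Pr[C(\pi^*,h)>B_{i-1}]\Big).$$
For each $h$, the budgets $B_i$ with $B_{i-1}<C(\pi^*,h)$ sum to at most $4C(\pi^*,h)$. The expression in parentheses is thus at most $9C(\pi^*)$. So $C(\pi)\le72R\,C(\pi^*)$, which is the stated bound.

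A depth-first search of the open roads reaches $t$ at cost at most $2\sum_e\mathcal W(e)$ under every hypothesis. Applying Lemma 7 to this policy shows that ISPD never doubles a budget that large. Each run therefore has polynomially many doublings and at most $n$ rounds. Simulating the $n$ hypotheses produces the whole policy tree, and Lemma 2 gives the running time. □

The theorem extends to undirected networks in which each hypothesis assigns its own positive, possibly infinite, length to each road, as in [14]. Give each edge of $\hat{\mathcal G}$ its most likely length. Any other length has posterior probability at most $1/2$, which is the only property of surprises used above. The budget starts at the least length in the input and is never doubled once it reaches twice the sum of all finite lengths.

## 6 CONCLUSION

BCTP can be approximated in polynomial time within $O(\log n\,(\log\log n)^2)$, independently of the network and the prior. Under the assumption of Theorem 1, the optimal exponent of $\log n$ is exactly one. The improvement comes from paying for the difficulty of finding a good tour with the information that the tour provides.

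It remains open whether the factor $(\log\log n)^2$ can be removed in polynomial time. The results here are theoretical: the running time has a large degree, and we have not evaluated ISPD experimentally.
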